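# Asymptotic Normality of Splitting and Smoothing in High Dimensional Generalized Linear Models: A Newton Step Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

To assess genetic risk factors for lung cancer, Fei and Li introduced the splitting and smoothing estimator for high dimensional generalized linear models (SSGLM). We give an elementary proof of their main theorem, the asymptotic normality of this estimator. Convexity places each low dimensional fit in a small ball around one Newton step, and the triangle inequality carries this approximation through the average over splits. No oracle central limit theorem, U-statistic theory or imported Bahadur expansion is used. The theorem as printed is false, so we prove it with the correct normalization and three qualifications. Counterexamples show that none of the three can be dropped.

**Keywords:** Asymptotic Normality; Convexity; High Dimensional GLMs; Sample Splitting; SSGLM.

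## 1. Introduction

Genetic studies of lung cancer record many more predictors than subjects. The Boston Lung Cancer Study data analyzed by Fei and Li (2019), hereafter FL, have 13,663 covariates for 1,459 individuals. The SSGLM procedure of FL selects variables on one part of the sample, refits by maximum likelihood on the other, and averages over random splits. Its confidence intervals rest on Theorem 3 of FL, which asserts asymptotic normality under selection consistency. All references to FL are to the original version of the preprint.

The difficulty is that the fits are nonlinear, mutually dependent and of growing dimension. FL compare them with oracle estimators on each subsample and on the full sample, extending work on linear models (Fei et al., 2019). Their argument takes the normality of the full sample oracle as known and uses two results stated without proof. It also equates the conditional mean of a subsample oracle with the full sample oracle, which fails for nonlinear estimators. A later revision appeals to general theory for diverging dimension (He and Shao, 2000). Fei and Li (2021) and Vazquez and Nan (2023) replace selection consistency by screening together with orthogonality or stability conditions, a setting we do not treat. For related averages, Zou et al. (2021) use incomplete U-statistics, and Fava (2025) gives a central limit theorem for split-sample Z-estimators.

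We prove one estimate for one split: outside a rare event, the fit is within $o(n^{-1/2})$ of a sample mean *in expected absolute value*. Such a bound survives averaging under any dependence, and the averaged sample means require only the variance of a binomial variable.

The devices behind this estimate are known. The convexity argument is that of Hjort and Pollard (1993), the curvature condition is a local form of that in Bach (2010), and the use of blocks comes from the median-of-means method (Nemirovsky and Yudin, 1983). The closest single-fit bound is Corollary 3.1 of Kuchibhotla (2018), which also compares the fit with a Newton step and has error of order $d^{3/2}/n$ for $d$ bounded covariates. Bounding the fitted values of the Newton step directly lets us take $d=O(n^{c_1})$ for every $c_1<1/2$.

The printed statement has to be repaired before it can be proved. It divides by the square root of the information where it should multiply. It also needs the following three qualifications.

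1. The sparsity exponent must satisfy $c_1<1/2$, as the later revision of FL also assumes. For Normal outcomes, $c_1<1$ suffices.
2. The exponential family needs a curvature condition. It is automatic for Normal, Bernoulli and Poisson outcomes.
3. If the number of splits grows without restriction, the single fit needs a weak moment bound. The proof in FL uses such a bound, but their assumptions do not imply it.

Section 2 defines the estimator and Section 3 states the results. Section 4 treats subvectors, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Method

### 2.1 Notation

Let $(Y_i,\mathbf x_i)$, $i=1,\dots,n$, be i.i.d., with a law that may depend on $n$. The column vector $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$ has the intercept as coordinate $0$. Given $\mathbf x_i$, the outcome has density

$$
f(y\mid\theta_i)=\exp\{y\theta_i-A(\theta_i)+c(y)\},\qquad \theta_i=\mathbf x_i^T\beta^*,
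$$

in a fixed exponential family. The convex function $A$ is $+\infty$ outside the natural parameter space. Put

$$
\varepsilon_i=Y_i-A'(\theta_i),\qquad w_i=A''(\theta_i),\qquad I^*=\mathbf E(w_i\mathbf x_i\mathbf x_i^T).
$$

Given $\mathbf x_i$, the error $\varepsilon_i$ has mean zero and variance $w_i$.

The active set is $S_0=\{j\ge1:\beta_j^*\ne0\}$. For an index set $T$, we write $\mathbf x_{iT}$ and $\beta_T$ for subvectors and $I_T^*$ for the principal submatrix. By the Schur complement formula, the partial information is

$$
I^*_{j|S_0}=1/\{(I_T^*)^{-1}\}_{jj},\qquad T=\{0,j\}\cup S_0 .
$$

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Id}$ for the identity matrix. Constants $C$ do not depend on $n$ and may change from line to line. An event is *rare* if its probability is $O(n^{-\gamma})$ for every $\gamma>0$.

### 2.2 SSGLM estimator

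Fix $q\in(0,1)$ and let $m=qn$. Independently for $b=1,\dots,B$, carry out the following steps.

1. Draw a uniform $m$-subset $D_1^b$ of $\{1,\dots,n\}$, independently of the data, with complement $D_2^b$.
2. Apply the selection procedure to the observations in $D_2^b$, obtaining $S^b$.
3. On $D_1^b$, compute the maximum likelihood estimator (MLE) with covariates $\{0,j\}\cup S^b$. Call its $j$th coordinate $\tilde\beta_j^b$.

The SSGLM estimator is $\hat\beta_j=B^{-1}\sum_b\tilde\beta_j^b$.

When there is no unique MLE, $\tilde\beta_j^b$ may be assigned by any measurable rule, the same for all splits. We also allow, but do not require, truncation of $\tilde\beta_j^b$ to $[-M_n,M_n]$ with $M_n\ge|\beta_j^*|+1$.

## 3. Theoretical results

### 3.1 One-time estimator

Conditions (A1) and (A2) are those of FL, and (C) is the curvature condition.

**(A1).** The eigenvalues of $I^*$ lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$. Also $|x_{ij}|\le\rho_0$ and $\mathbf E|Y_i|^3\le\rho_1$.

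**(A2).** $|S_0|=O(n^{c_1})$ for some $0<c_1\le1$, and $\max_j|\beta_j^*|\le c_\beta$.

**(C).** There is a constant $K$ such that, almost surely, for all $|s|\le\delta=1/(2K)$, the point $\theta_i+s$ is interior to the natural parameter space and

$$
|A''(\theta_i+s)-w_i|\le K|s|\,w_i .
$$

**Remark 1** The Normal, Bernoulli and Poisson families satisfy $|A'''|\le A''$, so (C) holds with $K=2$ however large the $\theta_i$ are. For any family, (C) holds if the $\theta_i$ stay in a fixed compact subset of the interior of the natural parameter space.

For a nonrandom set $T\supset\{0\}\cup S_0$ and a nonrandom unit vector $a\in\mathbb R^T$, write

$$
d=|T|,\qquad z_i=\mathbf x_{iT},\qquad \Sigma=I_T^*,\qquad \psi_i=a^T\Sigma^{-1}z_i\varepsilon_i. \tag{1}
$$

The $\psi_i$ are i.i.d. with mean zero and variance $\sigma^2=a^T\Sigma^{-1}a\in[1/c_{\max},1/c_{\min}]$.

**Theorem 2** *Assume (A1), (C), and $d=O(n^{c_1})$ with $c_1<1/2$. There is an event $G$ with rare complement on which the MLE $\tilde\beta_T$ based on $(Y_i,z_i)_{i\le m}$ exists, is unique, and satisfies $\|\tilde\beta_T-\beta_T^*\|_\infty\le1$. Moreover,*

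$$
\mathbf E\left[\,\Big|a^T(\tilde\beta_T-\beta_T^*)-\frac1m\sum_{i=1}^m\psi_i\Big|\,\mathbf 1_G\right]=o(n^{-1/2}).
$$

### 3.2 SSGLM estimator

We need the following part of the selection consistency condition of FL.

**(B3).** $\mathbf P(S^b\ne S_0)=o(n^{-1-c_2})$ for some $c_2>2c_1$.

**Theorem 3** *Assume (A1), (A2) with $c_1<1/2$, (B3) and (C), and let $j\in\{0,\dots,p\}$. Let $n,B\to\infty$, and suppose that at least one of the following holds:*

*(i) $B=O(n^{1+c_2})$;*

*(ii) $\mathbf E(\tilde\beta_j^1)^2=O(n^{c_2})$, with no restriction on $B$.*

*Then*

$$
\sqrt{n\,I^*_{j|S_0}}\;(\hat\beta_j-\beta_j^*)\xrightarrow{d}N(0,1).
$$

*For Normal outcomes, $c_1<1/2$ may be relaxed to $c_1<1$.*

Case (i) covers the untruncated estimator with $B$ of order $n$, the order FL give for their corrected variance estimator. Case (ii) is implied by the $O(n^{2c_1})$ second moment bound used in their proof. It also holds whenever the fits are truncated at a level $M_n=O(n^{c_2/2})$. Neither case restricts $p$.

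To see that the printed normalization is inverted, take a standard Normal outcome and an independent covariate uniform on $\{-2,2\}$. The partial information is $4$, so the statistic printed in FL has limiting variance $1/16$.

## 4. Extension to a subvector of coefficients

Let $S^{(1)}$ have fixed size $p_1$. Replace $\{j\}$ by $S^{(1)}$ in Section 2.2, and call the resulting average $\hat\beta^{(1)}$. With $T=\{0\}\cup S_0\cup S^{(1)}$, let $I^*_{S^{(1)}|S_0}$ be the inverse of the $S^{(1)}$ block of $(I_T^*)^{-1}$. The corrected form of Theorem 4 of FL is as follows.

**Theorem 4** *Under the conditions of Theorem 3, with (ii) read coordinatewise,*

$$
\sqrt n\,\{I^*_{S^{(1)}|S_0}\}^{1/2}\big(\hat\beta^{(1)}-\beta^*_{S^{(1)}}\big)\xrightarrow{d}N(0,\mathrm{Id}).
$$

## 5. Counterexamples

These examples justify the three qualifications and are not used in the proofs. In each, $q=1/2$, the selector always returns $S_0$, and all the assumptions of FL hold. One can make $p>n$ by appending independent random signs with zero coefficients.

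**Example 1** shows that the theorem fails for every $c_1\ge1/2$. The cause is the bias of the MLE at dimension $\sqrt n$ (Portnoy, 1988; Lin et al., 2024).

Let $d$ be a power of two and $n=B=d^2$. Let $\mathbf x_i$ be uniform on the rows $h_1,\dots,h_d$ of a Hadamard matrix whose column $0$ consists of ones. Take Poisson outcomes, $\beta_1^*=1$, and all other coefficients equal to $d^{-2}$. Then $|S_0|=\sqrt n-1$, and the eigenvalues of $I^*$ are the cell means $\mu_k=e^{h_{k1}}\{1+O(1/d)\}$. For $j=1$ and $\mathbf x_i=h_k$, we have $\psi_i=h_{k1}\varepsilon_i/\mu_k$. Hence $\sigma^2\to\cosh1$ and $\mathbf E\psi_i^4\le C$.

In one estimation sample, let $N_k$ and $\bar Y_k$ be the size and mean of cell $k$, and put $W_k=\bar Y_k/\mu_k-1$. By the binomial and Poisson Chernoff bounds, the event $G$ that all $|2N_k/d-1|$ and all $|W_k|$ are at most $d^{-2/5}$ has rare complement. The model is saturated, so on $G$ we have $\sqrt n(\tilde\beta_1-1)=\sum_kh_{k1}\log(1+W_k)$. Thus $R=\tilde\beta_1-1-m^{-1}\sum_i\psi_i$ satisfies

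$$
\sqrt nR=\sum_k\Big(1-\frac{2N_k}{d}\Big)h_{k1}W_k-\frac12\sum_kh_{k1}W_k^2+O(d^{-1/5}).
$$

Condition on covariates whose counts obey the bounds defining $G$. The $W_k$ are then independent and centered, with variances $1/(N_k\mu_k)$ and fourth moments $O(d^{-2})$. The first term has second moment $O(d^{-4/5})$. The second, including its sign, has mean $\sinh1+o(1)$ and variance $O(1/d)$. Therefore $\mathbf E[|\sqrt nR-\sinh1|\mathbf 1_G]\to0$. The proof of Theorem 3(i), with each remainder shifted by $n^{-1/2}\sinh1$, gives

$$
\sqrt n(\hat\beta_1-\beta_1^*)\xrightarrow{d}N(\sinh1,\cosh1).
$$

**Example 2** shows that (C) cannot be dropped. Take $f(y\mid\theta)\propto e^{\theta y}y^{-5}$ on $y\ge1$, whose natural parameter space is $(-\infty,0]$. Let the covariates be independent random signs, with $S_0=\emptyset$, $\beta_0^*=-1/n$ and $B=n$. Condition (A1) holds because $\mathbf EY_i^3\le4$ and $\operatorname{Var}Y_i\to2/9$. Every fitted intercept is nonpositive, so $\sqrt n(\hat\beta_0-\beta_0^*)\le n^{-1/2}$. This rules out a nondegenerate normal limit.

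**Example 3** shows that (i) and (ii) cannot both be dropped, even when every fit exists. Take standard Normal outcomes, $p=1$, $\beta^*=0$ and $B=4^n$. Let $V_i$ be independent and uniform on $[-1,1]$, and put each $i$ in a set $\mathcal I$ independently with probability $3/4$. For $0<\tau<1$, set $x_{i1}=\tau V_i$ on $\mathcal I$ and $x_{i1}=V_i$ elsewhere. Condition (A1) holds uniformly in $\tau$.

Here $\hat\beta_1=v^TY$, where $v$ depends only on the covariates and the splits. With probability tending to one, some $D_1^b$ lies inside $\mathcal I$. On that event, fix $n$, the $V_i$, $\mathcal I$ and the splits, and let $\tau\to0$.

The vector $y=(x_{i1}\mathbf 1\{i\in\mathcal I\})_i$ tends to zero. Its least squares slope on $x_{i1}$ over $D_1^b$ equals $1$ if $D_1^b\subset\mathcal I$, and tends to $0$ otherwise. Hence $\liminf v^Ty\ge1/B$, which forces $\|v\|\to\infty$. We can therefore choose nonrandom $\tau=\tau_n$ with $\mathbf P(\|v\|\ge1)\to1$. Since $\hat\beta_1$ is conditionally $N(0,\|v\|^2)$, we get $\sqrt n|\hat\beta_1|\to\infty$ in probability.

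## 6. Conclusions

Under selection consistency, the SSGLM estimator equals the full sample mean of the influence function, added to the true coefficient, up to $o_p(n^{-1/2})$. One convexity inequality gives the existence, uniqueness and linearization of a single fit, and a first moment bound removes the need to study the dependence between fits. Averaging recovers the variance lost by splitting. It does not reduce the bias of the MLE, which is why the sparsity exponent $1/2$ cannot be reached in general.

## 7. Appendix

Throughout, $n$ is sufficiently large. The moment bounds we use are proved in Lemma A at the end.

**Proof** [Proof of Theorem 2] Sums run over $i\le m$. Put

$$
H=\frac1m\sum_iw_iz_iz_i^T,\qquad U=\frac1m\sum_iz_i\varepsilon_i,\qquad t=\frac{n^{-1/4}}{\log n}.
$$

The Newton step from $\beta_T^*$ is $H^{-1}U$.

*Step 1: $H$ is bounded below.* Let $H_k$ be the average of $k$ of the matrices $w_iz_iz_i^T$. By Lemma A and $\|z_i\|^2\le Cd$,

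$$
\mathbf E\|H_k-\Sigma\|_F^2\le\mathbf E(w_1^2\|z_1\|^4)/k\le Cd^2/k. \tag{2}
$$

Take $k$ to be a large integer multiple of $d^2$, with the multiplier fixed. Markov's inequality gives $\lambda_{\min}(H_k)\ge c_{\min}/2$ with probability at least $3/4$.

Form $N=\lfloor m/k\rfloor$ disjoint blocks of size $k$. By Hoeffding's inequality, at least half of them satisfy this eigenvalue bound, except with probability $e^{-N/8}$. Those blocks contain at least $m/4$ observations, and all other summands are positive semidefinite. Since $N\ge n^{1-2c_1}/C$, the event

$$
\mathcal E=\{\lambda_{\min}(H)\ge c_{\min}/8\}
$$

has rare complement. It depends only on the covariates $X$.

*Step 2: the Newton step is small.* On $\mathcal E$, put $g_i=H^{-1/2}z_i$ and $\xi=H^{-1/2}U=m^{-1}\sum_ig_i\varepsilon_i$. For $\kappa=C\sqrt d$ with a suitable $C\ge1$,

$$
\|g_i\|\le\kappa,\qquad \frac1m\sum_iw_ig_ig_i^T=\mathrm{Id}. \tag{3}
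$$

Let $g$ be any vector determined by $X$ with $\|g\|\le\kappa$. Lemma A and (3) give

$$
\mathbf E(e^{sg^T\xi}\mid X)\le e^{s^2\kappa^2/m}\qquad\text{whenever }|s|\kappa^2/m\le\delta .
$$

Markov's inequality with $s=\pm mt/(2\kappa^2)$ yields

$$
\mathbf P(|g^T\xi|>t\mid X)\le2e^{-mt^2/(4\kappa^2)}\le2\exp\{-n^{1/2-c_1}/(C\log^2n)\}.
$$

Apply this to $g_1,\dots,g_m$ and to $\sqrt d$ times each coordinate vector. By the union bound,

$$
G=\mathcal E\cap\{\|\xi\|\le t,\ \max_i|g_i^T\xi|\le t\}
$$

has rare complement.

*Step 3: the MLE is close to the Newton step.* Work on $G$ and write $\beta_T=\beta_T^*+H^{-1/2}u$. Up to a constant, the average negative log-likelihood is the convex function

$$
F(u)=\frac1m\sum_i\{A(\theta_i+g_i^Tu)-Y_ig_i^Tu\}.
$$

Consider the ball of points $u=\xi+h$ with $\|h\|\le3Kt^2$. Since $\kappa t\to0$, all its points satisfy $\|u\|\le2t$ and $|g_i^Tu|\le2t\le\delta$. By (C), the remainder $\Delta_i=A'(\theta_i+g_i^Tu)-A'(\theta_i)-w_ig_i^Tu$ obeys

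$$
|\Delta_i|\le\tfrac12Kw_i(g_i^Tu)^2\le Kt\,w_i|g_i^Tu|.
$$

By (3), $\nabla F(u)=h+m^{-1}\sum_ig_i\Delta_i$. The Cauchy–Schwarz inequality and (3) now give

$$
h^T\nabla F(u)\ge\|h\|^2-Kt\|h\|\|u\|\ge\|h\|\,(\|h\|-2Kt^2).
$$

This is positive on the boundary of the ball. So the minimum of $F$ over the ball is attained at an interior point, which by convexity is a global minimizer. It is unique because $\nabla^2F\succeq\mathrm{Id}/2$ on the ball. Returning to the original coordinates, $\|\tilde\beta_T-\beta_T^*\|\le Ct\le1$ and

$$
\|\tilde\beta_T-\beta_T^*-H^{-1}U\|\le Ct^2=o(n^{-1/2}). \tag{4}
$$

*Step 4: replace $H$ by $\Sigma$.* On $\mathcal E$,

$$
Q:=a^TH^{-1}U-\frac1m\sum_i\psi_i=a^T\Sigma^{-1}(\Sigma-H)H^{-1}U .
$$

Given $X$, the vector $U$ has mean zero and covariance $H/m$. Hence $\mathbf E(Q^2\mid X)\le C\|H-\Sigma\|^2/m$ on $\mathcal E$. By (2) with $k=m$, we get $\mathbf E(Q^2\mathbf 1_{\mathcal E})\le Cd^2/m^2=o(1/n)$. Together with (4), this proves the theorem. ∎

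**Proof** [Proof of Theorem 3 for $c_1<1/2$] In (1), take $T=\{0,j\}\cup S_0$ and let $a$ be the $j$th coordinate vector. Define

$$
R_b=\tilde\beta_j^b-\beta_j^*-\frac1m\sum_{i\in D_1^b}\psi_i,\qquad J_i=\frac1B\sum_{b=1}^B\mathbf 1\{i\in D_1^b\}.
$$

Then

$$
\sqrt n(\hat\beta_j-\beta_j^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{J_i}q-1\Big)\psi_i+\frac{\sqrt n}B\sum_{b=1}^BR_b. \tag{5}
$$

*First term.* By Lemma A, $\mathbf E\psi_i^4\le Cd^2=o(n)$. Lyapunov's theorem shows that this term, divided by $\sigma=(I^*_{j|S_0})^{-1/2}$, converges to $N(0,1)$.

*Second term.* The $J_i$ are independent of the data, and $BJ_i$ is $\mathrm{Binomial}(B,q)$. The $\psi_i$ are independent and centered, so this term has second moment $\sigma^2(1-q)/(qB)\to0$.

*Third term.* Let $G_b$ be the event of Theorem 2 for the sample $D_1^b$, intersected with $\{S^b=S_0\}$. On $G_b$, any truncation is inactive and $\tilde\beta_j^b$ is the fit in Theorem 2. By (B3), $\pi_n=\mathbf P(G_b^c)=o(n^{-1-c_2})$. All splits have the same law, so

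$$
\mathbf E\Big|\frac{\sqrt n}B\sum_bR_b\mathbf 1_{G_b}\Big|\le\sqrt n\,\mathbf E(|R_1|\mathbf 1_{G_1})\to0 .
$$

Under (i), all the $G_b$ occur with probability at least $1-B\pi_n\to1$. Under (ii), $\mathbf ER_1^2=O(n^{c_2})$, and therefore

$$
\mathbf E\Big|\frac{\sqrt n}B\sum_bR_b\mathbf 1_{G_b^c}\Big|\le(n\,\pi_n\,\mathbf ER_1^2)^{1/2}\to0 .
$$

In either case the third term is $o_p(1)$, and Slutsky's theorem completes the proof. ∎

**Proof** [Normal outcomes with $c_1<1$] Only this extension uses the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), in the following form. If $Z_i$ are independent positive semidefinite $d\times d$ matrices with $\|Z_i\|\le r$ and $\sum_i\mathbf EZ_i=\mathrm{Id}$, then

$$
\mathbf P\Big(\Big\|\sum_iZ_i-\mathrm{Id}\Big\|>\eta\Big)\le2de^{-\eta^2/(3r)},\qquad0<\eta<1 .
$$

Take $Z_i=\Sigma^{-1/2}z_iz_i^T\Sigma^{-1/2}/m$, $r=Cd/m$ and $\eta=1/\log n$. Then $\mathcal E=\{\|H-\Sigma\|\le c_{\max}/\log n\}$ has rare complement.

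On $\mathcal E$ we have $\tilde\beta_T-\beta_T^*=H^{-1}U$ exactly. Given $X$, its coordinates are centered normal with variance $O(1/n)$, so $G=\mathcal E\cap\{\|H^{-1}U\|_\infty\le1\}$ also has rare complement. The conditional bound in Step 4 gives $\mathbf E(Q^2\mathbf 1_{\mathcal E})\le C/(n\log^2n)$, so the conclusion of Theorem 2 holds. Finally, $\mathbf E\psi_i^4=3\mathbf E(a^T\Sigma^{-1}z_i)^4\le Cd\sigma^2=o(n)$, and the analysis of (5) is unchanged. ∎

**Proof** [Proof of Theorem 4] Take $T=\{0\}\cup S_0\cup S^{(1)}$. The proof of Theorem 3 applies to the linear combination given by any nonrandom unit vector $a$ supported on $S^{(1)}$, with $\sigma^2=a^T\Sigma^{-1}a$. For a fixed unit vector $v\in\mathbb R^{p_1}$, choose $a$ proportional to $\{I^*_{S^{(1)}|S_0}\}^{1/2}v$. The inner product of $v$ with the statistic in Theorem 4 then converges to $N(0,1)$, and the Cramér–Wold device gives the result. ∎

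**Lemma A** *Under (A1) and (C), $\mathbf E(e^{s\varepsilon_i}\mid\mathbf x_i)\le e^{w_is^2}$ for $|s|\le\delta$. Moreover, $\mathbf Ew_i^2\le C$ and $\mathbf E\varepsilon_i^4\le C$.*

**Proof** By (C), $w_i/2\le A''(\theta_i+s)\le2w_i$ for $|s|\le\delta$. The conditional log moment generating function of $\varepsilon_i$ is $A(\theta_i+s)-A(\theta_i)-sA'(\theta_i)$, so Taylor's formula gives the first claim.

Fix an interior point $\theta^\circ$ of the natural parameter space. If $|\theta_i-\theta^\circ|\le\delta$, then $w_i\le2A''(\theta^\circ)$. Otherwise, $|A'(\theta_i)-A'(\theta^\circ)|\ge\delta w_i/2$. In both cases $w_i\le C\{1+|\mathbf E(Y_i\mid\mathbf x_i)|\}$, and (A1) gives $\mathbf Ew_i^2\le C$.

Finally, apply the first claim with $s=\pm\delta(1+w_i)^{-1/2}$ and use $y^4\le24\cosh y$. This gives $\mathbf E(\varepsilon_i^4\mid\mathbf x_i)\le C(1+w_i)^2$, whose expectation is bounded. ∎
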